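# How Many Clustering Centers Make a Coreset? Tight Bounds for $k$-Means

Claude

*Autonomous unpublished manuscript*

**Abstract.** A simple way to summarize a dataset is to compute $m$ clustering centers and weight each by the size of its cluster. Lu et al. found that small summaries of this kind support nearly optimal learning in experiments. We determine their worst case for $k$-means, the problem for which they were first designed. Suppose that all clusterings are solved exactly and that $m>k$ is chosen with hindsight. The size needed to learn a $(1+\epsilon)$-approximate solution is then $k^{(1+o(1))/\epsilon^2}$ as $k\to\infty$ and $\epsilon\to0$. Thus the exponential bound of Barger and Feldman is unavoidable, and we identify the constant in its exponent. With two data sources, a lower bound of $k^{\Omega(1/\epsilon^2)}$ holds for every algorithm that reports centroids of its local data. If the size is fixed in advance, the worst approximation ratio is exactly $5$. As the size grows, the worst ratio tends to $2+\sqrt2$, not to $1$. We also determine the exact ratio after any number of rounds of reclustering.

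## I. Introduction

A data source with limited bandwidth can send a small weighted summary, or *coreset*, to a server, which trains models on it. The source may not know which models will be trained. It therefore needs a summary that can be built without reference to the server's problem.

Lu et al. [1] proposed weighted clustering centers for this purpose, under the name *Robust Coreset Construction* (RCC). They proved that the centers approximate every Lipschitz cost function once each data point is close to its center. Their experiments measure the *normalized cost*, which is the cost of the model learned from the coreset divided by the optimal cost. It is close to $1$ for small coresets, even when the proved error bound exceeds $1$.

This suggests that a much stronger theorem might hold if one asks only about the learned model. We test this on the most favorable problem, in which the source reports $m$-means centers and the server solves $k$-means. Each hard instance has a good solution whose advantage lies entirely inside the clusters that the source collapses. A second solution looks slightly better on the coreset and is worse on the data.

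### A. Related Work

Reclustering weighted centers is a standard method for large datasets [5]–[7]. Guha et al. [6] proved for $k$-median that each round loses at most a constant factor, and Ailon et al. [7] did the same for $k$-means. These analyses give upper bounds that are exponential in the number of rounds.

For accuracy $1+\epsilon$, Feldman, Schmidt, and Sohler [3] obtained $k^{O(\epsilon^{-2}\log(1/\epsilon))}$ centroids by recursive clustering. The closest work to ours is that of Barger and Feldman [2], on which RCC is based. They stop when multiplying the number of centers by $k$ gains little. They show that for some $m\le k^{O(1/\epsilon^2)}$, the optimal $m$-means centers, together with an additive constant, approximate the cost of every $k$-means solution within $1\pm\epsilon$. Related summaries of size $k^{\epsilon^{-O(1)}}$ underlie the deterministic algorithms of [4].

The known lower bounds address other questions. Those for arbitrary coresets [9]–[11] are polynomial in $k$ and $1/\epsilon$, as they must be, because sampling achieves polynomial size. The bounds of [12] concern the number of centers needed to reduce the clustering cost by a factor $\epsilon$, which a coreset need not do. We know of no earlier superpolynomial lower bound for learning a good solution from centers, and of no matching examples for the ratios below.

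### B. Summary of Contributions

Let $M(k,\epsilon)$ be the least $M$ such that every dataset has an RCC coreset of some size $k<m\le M$ with normalized cost at most $1+\epsilon$.

1. For $k\ge3$ and $\epsilon\le1/2$, we prove (Theorems III.1 and III.2)
$$(k-1)^{1/\epsilon^2+2/\epsilon-1}\;<\;M(k,\epsilon)\;\le\;k^{1/\epsilon^2+4/\epsilon+2}.$$
One dataset defeats all sizes up to the lower bound, so no stopping rule can help. For $k=2$, the case tested in [1], we obtain $M(2,\epsilon)=2^{\Theta(1/\epsilon^2)}$.
2. With two sources and $k\ge3$, every algorithm that reports centroids of a locally chosen partition needs $k^{\Omega(1/\epsilon^2)}$ of them (Theorem IV.1). The random samples that [1] and [8] add to the local centers therefore save an exponential factor.
3. For a predetermined size, the worst normalized cost is exactly $5$. After $L$ rounds of reclustering it is an explicit number $\rho_L=\Theta(2^L)$ (Theorem V.1).
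4. If the predetermined size tends to infinity, the worst limiting normalized cost over all $k$ is exactly $2+\sqrt2$ (Theorem V.2).

**Roadmap.** Section II fixes notation. Section III treats the best choice of size, Section IV the distributed setting, and Section V predetermined sizes. Section VI concludes. The lemmas are proved in Appendix A.

## II. Background

### A. Clustering

A dataset $P$ is a finite multiset in a Euclidean space of any dimension, with weights $w_p>0$. For a set $x$ of centers, let
$$\mathrm{cost}(P,x)=\sum_{p\in P}w_p\min_{y\in x}\|p-y\|^2,\qquad \mathrm{opt}(P,k)=\min_{|x|\le k}\mathrm{cost}(P,x).$$
A nonempty subset $C$ has weight $w(C)$, centroid $\mu(C)$, and cost $c(C)=\mathrm{opt}(C,1)$. We use the standard identities
$$\mathrm{cost}(C,\{y\})=c(C)+w(C)\|\mu(C)-y\|^2,\tag{1}$$
$$c(C)=\frac1{2w(C)}\sum_{p,p'\in C}w_pw_{p'}\|p-p'\|^2.\tag{2}$$
An *$m$-partition* has $m$ nonempty parts, and its cost is the sum of their costs. If $P$ has at least $m$ distinct points, its optimal $m$-means solutions are the centroid sets of its optimal $m$-partitions.

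**Lemma II.1.** *Suppose that points of equal weight form $m$ groups. Suppose that any two points of one group are at squared distance $D>0$, and that points of different groups are farther apart. Then the groups form the unique optimal $m$-partition.*

### B. Coresets and Normalized Cost

A *centroid coreset* replaces each part $C$ of a partition by the point $\mu(C)$ with weight $w(C)$. An *RCC coreset of size $m$* is the centroid coreset of an optimal $m$-partition, or $P$ itself if $m\ge|P|$.

Given a coreset $S$, the server computes an optimal $k$-means solution $x_S$ for $S$. As in [1], the normalized cost is $\mathrm{cost}(P,x_S)/\mathrm{opt}(P,k)$, where we assume $\mathrm{opt}(P,k)>0$. All our bounds hold for every way of breaking ties. The hard instances have rational weights, so they can be made unweighted by repeating points.

The definition of $M(k,\epsilon)$ excludes $m=k$, for which the source would simply be solving the server's problem. A set of at most $k$ points is never a $k$-means coreset in the sense of [1], because its optimal cost is zero.

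## III. Coresets of the Best Size

### A. Motivating Example

Take orthonormal vectors $v,e_1,\dots,e_m$ and a number $g>2$. Let $P$ consist of the $2m$ points $\sqrt g\,e_j\pm v$, with equal weights summing to $1$. By Lemma II.1, the RCC coreset of size $m$ is $\{\sqrt g\,e_j\}$.

For $k=2$, the server finds centers orthogonal to $v$, whose cost on $P$ is $1+g(1-2/m)$. The centers $\pm v$ cost only $g$. The ratio of these costs approaches $3/2$ for large $m$ and $g$ near $2$.

In this example, doubling $m$ repairs the coreset. The question is how long such a repair can be postponed.

### B. Upper Bound

The following lemma refines the argument of [2]. Its second factor $t$ is the gain from the first few multiplications of $k$, in place of the whole optimal cost. This is what yields the sharp constant.

**Lemma III.1.** *Let $r\ge1$ be an integer and $\kappa=1+1/r$. Let $S$ be an RCC coreset of size $m$, and put*
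$$\delta=\mathrm{opt}(P,m)-\mathrm{opt}(P,mk),\qquad t=\mathrm{opt}(P,k)-\mathrm{opt}(P,k^{r+1}).$$
*Then for every $\gamma>0$,*
$$\mathrm{cost}(P,x_S)-\mathrm{opt}(P,k)\le2\delta+2\sqrt{\kappa\delta t}\le(2+\kappa/\gamma)\delta+\gamma t.$$

**Theorem III.1.** *For $k\ge2$ and $\epsilon>0$, we have $M(k,\epsilon)\le k^{1/\epsilon^2+4/\epsilon+2}$.*

*Proof.* Take $r=\lceil1/\epsilon\rceil$ and $J=\lceil1/\epsilon^2+3/\epsilon\rceil$, so that $2+\kappa/\epsilon\le\epsilon J$. The values of $\delta$ for $m=k^{r+1},\dots,k^{r+J}$ sum to at most $\mathrm{opt}(P,k^{r+1})$. One of them therefore satisfies $J\delta+t\le\mathrm{opt}(P,k)$. Apply Lemma III.1 with $\gamma=\epsilon$, and note that $r+J\le1/\epsilon^2+4/\epsilon+2$. ∎

### C. Lower Bound

*Sketch of analysis:* The dataset has three components.

1. A *cloud* of points carries a label with $k-1$ values. At each of about $1/\epsilon^2$ successive scales, the cloud offers a split that is slightly more profitable than splitting by label. The coreset therefore erases the label.
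2. There is a heavy *anchor* for each label. A cloud point is slightly closer to its own anchor than to the others.
3. A light, distant *outlier* competes with the cloud for the last center. The outlier should receive it, but once the label is erased, the cloud does.

*Complete analysis:* Fix integers $q\ge2$ and $J\ge1$, and a number $0<\sigma<1$. Let $f_1,\dots,f_q$ be unit vectors with pairwise inner products $-1/(q-1)$. Their sum is zero.

The cloud has one point of weight $q^{-J-1}$ for each string $\xi\in[q]^J$ and label $i\in[q]$. For $0\le l\le J$, an *$l$-block* consists of all points, of all labels, whose strings begin with a given sequence of $J-l$ letters. Its weight is $\omega_l=q^{l-J}$.

Give each block $B$ with $l<J$ a unit vector $e_B$. These vectors are orthogonal to each other and to the $f_i$. Let $\bar e_l$ be their average over the $l$-blocks, and let $B_l(\xi)$ be the $l$-block of $\xi$. With $g_0=q/(q-1)$ and $g_l=1$ for $l\ge1$, define
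$$\phi(\xi)=\sum_{l=0}^{J-1}\sqrt{g_l}\,\big(e_{B_l(\xi)}-\bar e_l\big),\qquad Z=\{\phi(\xi)+\sigma f_i\}.$$
For $0\le h<J$, put
$$\alpha_h=\sigma^2+\sum_{l\le h}g_l=\sigma^2+h+1+\frac1{q-1},\qquad \beta_h=\sum_{l\le h}g_l\omega_l=\frac{q^{h+1-J}}{q-1}.$$
Thus $\alpha_h<J+2$ and $\beta_h\le1$. The cloud $Z$ has weight $1$ and centroid $0$, and $\|\phi(\xi)\|^2=\sum_lg_l(1-\omega_l)=J$.

Call a nonempty set *$h$-tight* if it is a union of $h$-blocks inside one $(h+1)$-block. Its centroid is orthogonal to every $f_i$.

**Lemma III.2.** *Every nonempty $C\subseteq Z$ satisfies $c(C)\ge\alpha_hw(C)-\beta_h$, with equality exactly when $C$ is $h$-tight.*

Given $1\le m'\le q^J$, choose $h$ with $q^{J-h-1}\le m'\le q^{J-h}$. Each $(h+1)$-block can be divided into any number of $h$-tight sets between $1$ and $q$. Hence $Z$ has a partition into $m'$ such sets, and
$$\mathrm{opt}(Z,m')=\alpha_h-\beta_hm'.\tag{3}$$

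For the other two components, fix distinct points $y_1,\dots,y_q$, a unit vector $u$, and $\lambda>0$. Let $T_\eta$ consist of the anchors $y_i$, each of weight $1/\eta$, and the outlier $\sqrt{\lambda/\eta}\,u$, of weight $\eta$.

**Lemma III.3.** *Consider a part made of a fixed weighted set $C$ and some members of $T_\eta$, and let $\eta\to0$.*

- *If it contains two anchors, its cost tends to infinity.*
- *If it contains exactly one anchor $y$, its centroid tends to $y$ and its cost to $\mathrm{cost}(C,\{y\})$.*
- *If it contains no anchor and $C\ne\emptyset$, its centroid tends to $\mu(C)$ and its cost to $c(C)$.*

*In the last two cases, $\lambda$ is added to the limiting cost if the part contains the outlier.*

There are finitely many partitions. For small $\eta$, every optimal partition therefore also minimizes the limiting cost.

**Theorem III.2.** *For $k\ge3$ and $0<\epsilon\le1/2$, we have $M(k,\epsilon)>(k-1)^{1/\epsilon^2+2/\epsilon-1}$. For $0<\epsilon\le1/8$, we have $M(2,\epsilon)>2^{4\lfloor1/(4\epsilon)\rfloor^2}$.*

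*Proof.* The case $k=2$ uses no outlier and is treated in Appendix A. For $k\ge3$, set
$$q=k-1,\qquad A=1+1/\epsilon,\qquad J=\lceil1/\epsilon^2+2/\epsilon\rceil-1.$$
Since $J<1/\epsilon^2+2/\epsilon$, we have $J<A^2$ and $J+1+A^2>(1+\epsilon)(J+1/\epsilon^2)$. We can thus choose $\sigma<1$ and $1<\lambda<A^2$ such that
$$\frac{J+\sigma^2+\lambda}{J+(A-\sigma)^2}>1+\epsilon.\tag{4}$$
Let $P=Z\cup T_\eta$, with anchors $y_i=Af_i$. Using the $k$ points of $T_\eta$ as centers gives $\mathrm{opt}(P,k)\le J+(A-\sigma)^2$. We show that every size $m=k+m'$ with $1\le m'\le q^J$ fails.

*The source erases the label.* Take $h$ as in (3). In an $m$-partition of finite limiting cost, the anchors lie in different parts, and $m'+1$ parts have no anchor. A cloud point placed with an anchor pays at least $J+(A-\sigma)^2>\alpha_h$ per unit weight.

If the outlier is not alone, Lemma III.2 bounds the limiting cost from below by $\alpha_h-\beta_h(m'+1)+\lambda$. This exceeds (3), since $\lambda>\beta_h$. If the outlier is alone, the limiting cost is at least (3). Equality holds exactly when the anchors are also alone and the other parts are $h$-tight.

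For small $\eta$, every RCC coreset of size $m$ is therefore $S=\bar Z\cup T_\eta$, where $\bar Z$ is orthogonal to the anchors. The set $\bar Z$ has weight $1$, centroid $0$, and second moment $V\le J$.

*The server chooses the wrong solution.* A $k$-partition of $S$ with finite limiting cost has exactly one part without an anchor. If that part is the outlier alone, the limiting cost is $V+A^2$. Otherwise the part contains a set $C\subseteq\bar Z$ of weight $\pi>0$, and the limiting cost is
$$V+\lambda+(1-\pi)A^2-\pi\|\mu(C)\|^2.\tag{5}$$
Since $\bar Z$ has centroid $0$, the Cauchy–Schwarz inequality gives
$$\|\pi\mu(C)\|^2=\Big\|\sum_{z\in\bar Z}w_z(\mathbf 1_C(z)-\pi)z\Big\|^2\le\pi(1-\pi)J.\tag{6}$$
Hence (5) is at least $V+\lambda+(1-\pi)(A^2-J)$. As $J<A^2$ and $\lambda<A^2$, the minimum over all partitions is $V+\lambda$, and it requires $\pi=1$. Thus $x_S$ tends to $\{0,Af_1,\dots,Af_q\}$.

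Against these centers, the cloud pays $J+\sigma^2$, and the cost of the outlier tends to $\lambda$. By (4), the normalized cost exceeds $1+\epsilon$ for small $\eta$. There are finitely many sizes and partitions, so one rational $\eta$ works for all of them. ∎

*Remark:* Lu et al. also consider $k$-median centers. For these, no bound on the size suffices, even when the server solves $1$-median. Take orthonormal points $e_0,\dots,e_n$, where $e_0$ has weight $a<1$ and the others have weight $1/n$. Fix $M$, let $2\le m\le M$, and let $n\to\infty$.

Let $c_i$ be the center serving $e_i$ in an optimal $m$-median solution. It lies in the convex hull of the data, so $\|c_i\|\le1$. The squared projections of the $e_i$ onto the span of the centers sum to at most $M$. Comparison with the solution $\{0,e_0\}$ therefore gives
$$\frac1n\sum_{i\ge1}\sqrt{1+\|c_i\|^2}+a\|e_0-c_0\|\le1+o(1).$$
So the cost of a center $y$ on the coreset is $\|y\|+a\|y-e_0\|+o(1)$, uniformly in $y$, and the minimizer tends to $0$. Its true cost tends to $1+a$, whereas $e_0$ costs $\sqrt2$. The ratio can be made close to $\sqrt2$. The coreset has lost the residual distances, which Sohler and Woodruff [14] retain in an extra coordinate.

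## IV. Distributed Coreset Construction

Theorem III.2 concerns optimal clustering. A single source that knows $k$ could avoid it by refining an optimal $k$-partition. With two sources this is no longer possible, because each source must choose its partition without seeing the other's data.

**Theorem IV.1.** *Let $k\ge3$ and $0<\epsilon\le1/2$. In dimension $O(k/\epsilon^2)$ there are a dataset $P_1$ and a finite list of $k$-point datasets $P_2$ with the following property. Let $S_1$ be any centroid coreset of $P_1$ with fewer than $(k-1)^{1/(64\epsilon^2)}$ points. Then for more than half of the listed $P_2$, the coreset $S_1\cup P_2$ has normalized cost greater than $1+\epsilon$ on $P_1\cup P_2$.*

*Proof.* Put $q=k-1$, $A=2+3/(4\epsilon)$, and $J=\lceil A(A-2)/3\rceil-1$. Then
$$\frac3{16\epsilon^2}\le J<\frac{A(A-2)}3.$$
Let $P_1$ be the uniform distribution on the points $(f_{\xi_1},\dots,f_{\xi_J})\in(\mathbb R^{q-1})^J$, where $\xi\in[q]^J$. For $j\in[J]$, the $j$th choice of $P_2$ is $T_\eta$, with $\lambda=A^2-A$ and with the anchors $Af_i$ placed in the $j$th factor. Using $P_2$ as centers gives $\mathrm{opt}(P_1\cup P_2,k)\le J+A(A-2)$.

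Let $Y$ be the part containing a random point of $P_1$, and put
$$\tau_j=\mathbb E\max_i\big\langle\mathbb E[f_{\xi_j}\mid Y],f_i\big\rangle.$$
The inner product equals $(q\Pr[\xi_j=i\mid Y]-1)/(q-1)$. If $\tau_j\ge1/2$, then $\xi_j$ can be guessed from $Y$ with probability at least $(q+1)/(2q)$. Fano's inequality then bounds the mutual information:
$$I(\xi_j;Y)\ge\frac{q+1}{2q}\log_2(q+1)-1\ge\frac16\log_2q.$$
The last inequality is immediate for $q\ge8$ and follows by evaluation for $2\le q\le7$. Since the letters are independent,
$$\sum_jI(\xi_j;Y)\le\log_2|S_1|<\frac J{12}\log_2q.$$
Thus $\tau_j<1/2$ for more than half of the indices $j$.

Fix such a $j$, and let $V$ be the second moment of $S_1$. A $k$-partition of $S_1\cup P_2$ that isolates the outlier has limiting cost at least $V+A^2-2A\tau_j>V+\lambda$. Isolating the anchors achieves $V+\lambda$. By Lemma III.3, the server's centers are therefore within $o(1)$ of the anchors and of one point $y$ in the convex hull of $P_1$.

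Every point of $P_1$ has squared distance at most $4J$ from $y$, and at least $J+A(A-2)>4J$ from every anchor. The true cost is thus at least $J+\lambda-o(1)$. Finally,
$$\frac{J+\lambda}{J+A(A-2)}=1+\frac A{J+A(A-2)}>1+\frac3{4(A-2)}=1+\epsilon.$$
Again one small $\eta$ works for all partitions. ∎

*Remark:* Choosing $P_2$ at random extends the bound to randomized algorithms. It covers Lloyd's algorithm with any initialization, and every local $k$-means routine that satisfies Assumption 1 of [1]. The order of the exponent is optimal, because the coresets of [2] can be combined by union. In contrast, local centers together with $O(kd/\epsilon^4+k\log k)$ weighted samples suffice, with constant probability, for two sources in dimension $d$ [8]. On our instance this is $O(k^2/\epsilon^6)$ points.

## V. Coresets of Predetermined Size

### A. The Exact Ratio

In practice the size is often set by a communication budget, and summaries may be merged repeatedly. In *$L$-round reclustering*, the data sit at the leaves of a tree, all at depth $L$. Each internal node pools what its children send and forwards an RCC coreset of a prescribed size, at least $k$. The root outputs $k$ centers. For $L=2$ and a single intermediate node, this is the setting of Section III with $m$ fixed.

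For $\theta\in\mathbb R^L_{\ge0}$ with $\|\theta\|\le1$, define positive numbers $s_h(\theta)$ and the constant $\rho_L$ by
$$s_h(\theta)^2=1+\sum_{j<h}\big(s_j(\theta)^2+2\theta_js_j(\theta)\big),\qquad\rho_L=\max_\theta\sum_{h=1}^Ls_h(\theta)^2.\tag{7}$$
The upper bound $\rho_L$ will follow quickly from (1). The work lies in finding a dataset on which all rounds are as bad as possible at once.

Fix $\theta_j\ge0$ and $s_j>0$ for $j\in[L]$. Take a complete $q$-ary tree of height $L$, with $N=q^L$ leaves, and put $k=N^N$. A nonroot vertex $u$ has *level* $j(u)$, equal to its height plus one. For vertices $u$ and $v$, let $\pi_v(u)$ be the fraction of the leaves under $v$ that are also under $u$. A leaf counts as being under itself.

A string $\xi\in[N]^N$ assigns a letter to each leaf. Let $\xi|u$ be its restriction to the leaves under $u$. Take orthonormal vectors $e_{u,\zeta}$, one for each nonroot vertex $u$ and each possible restriction $\zeta$. Define
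$$p(v,\xi)=\sum_{u\ne\text{root}}\big[\theta_{j(u)}+s_{j(u)}(1-\pi_v(u))\big]\,e_{u,\xi|u}.$$
Each $p(v,\xi)$ with $v$ internal is the average of the points $p(v',\xi)$ over the children $v'$ of $v$. We call these $q$ points a *sibling group*. Let $P^{(h)}$ consist of the points $p(v,\xi)$ with $v$ at height $h$, with equal weights summing to $1$.

**Lemma V.1.** *The following hold.*

1. $\mathrm{opt}(P^{(0)},k)\le\sum_j\theta_j^2$.
2. *Every point of $P^{(0)}$ has squared distance at least $(1-1/q)^2\sum_js_j^2$ from every point of $P^{(L)}$.*
3. *Let $0\le h<L$, and suppose that $s_{h+1}^2<\sum_{j\le h}(\theta_j+s_j)^2+\sum_{j>h}\theta_j^2$. For all large $q$, the sibling groups of $P^{(h)}$ satisfy the hypothesis of Lemma II.1.*

**Theorem V.1.** *The supremum of the normalized cost of $L$-round reclustering, over all $k$, trees, sizes, and datasets, is $\rho_L$. It is approached both on paths and on trees in which every node forwards exactly $k$ centers. Moreover, $\rho_2=5$ and $2^{L+1}-3\le\rho_L<6\cdot2^L$.*

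*Proof.* For the upper bound, scale so that $P$ is a probability distribution and $\mathrm{opt}(P,k)=1$. Let $\mu_0$ be a random data point, $a$ its nearest center in an optimal solution, and $\mu_h$ its representative after round $h$.

The $\mu_h$ are conditional expectations with respect to successively coarser partitions. Their increments $d_h=\mu_h-\mu_{h-1}$ are therefore orthogonal in $L^2$. Let $s_h^2=\mathbb E\|d_h\|^2$ and $\theta_h=|\mathbb E\langle\mu_0-a,d_h\rangle|/s_h$, with $\theta_h=0$ if $s_h=0$. Bessel's inequality gives $\|\theta\|\le1$. Every node could have used the globally optimal centers, so
$$s_h^2\le\mathbb E\|\mu_{h-1}-a\|^2\le1+\sum_{j<h}(s_j^2+2\theta_js_j).$$
By induction, $s_h\le s_h(\theta)$. The final cost is at most $\mathbb E\|\mu_0-\mu_L\|^2=\sum_hs_h^2\le\rho_L$.

For the lower bound, take a maximizer $\theta$ in (7). Since $\theta_L$ does not occur there, we may assume $\|\theta\|=1$. For $0<\gamma<1$, the numbers $s_h=\gamma s_h(\theta)$ satisfy the condition in Lemma V.1(3) for every $h$. Hence, for large $q$, round $h+1$ with size $|P^{(h+1)}|$ turns $P^{(h)}$ into $P^{(h+1)}$. The same happens if each vertex $v$ separately reduces the $qk$ points of its children to $k$ centers. The normalized cost is at least $(1-1/q)^2\gamma^2\rho_L$, which approaches $\rho_L$.

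Finally, put $R_h=\sum_{j\le h}s_j(\theta)^2$, so that $R_1=1$. The choice $\theta=(1,0,\dots,0)$ gives $R_h=2R_{h-1}+3$ for $h\ge2$, and hence $R_L=2^{L+1}-3$. For every $\theta$, we have $R_h\le R_{h-1}+(1+\sqrt{R_{h-1}})^2$. This gives $R_2\le5$ and $\sqrt{R_h}\le\sqrt{2R_{h-1}}+1$, so $R_L<2^L/(\sqrt2-1)^2<6\cdot2^L$. ∎

### B. Large Coresets

Let $R(k,m)$ be the supremum of the normalized cost of an RCC coreset of size $m$, over all datasets.

**Theorem V.2.** *If $m\ge k^{r+1}$ for an integer $r\ge1$, then $R(k,m)\le2+\sqrt{2+1/r}$. Moreover,*
$$\sup_k\ \limsup_{m\to\infty}R(k,m)=2+\sqrt2.$$

*Proof.* In Lemma III.1, the assumption on $m$ gives $\delta+t\le\mathrm{opt}(P,k)$. The choice $\gamma=1+\sqrt{1+\kappa}$ satisfies $2+\kappa/\gamma=\gamma$ and proves both upper bounds.

For the lower bound, use the construction above with $L=2$, $\theta=(\sqrt2-1,0)$, $s_1=1$, and $s_2<\sqrt2$. The condition in Lemma V.1(3) holds for $h=1$. Fix a large $q$, which also fixes $k$, and fix $g>1$.

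For any $n\ge1$, make $n$ copies of each of the $qk$ sibling groups of $P^{(0)}$. Translate each copy by $\sqrt g$ times its own new orthonormal vector, and rescale the total weight to $1$. Squared distances are $2$ within a copy and at least $2g$ between copies. By Lemma II.1, the RCC coreset of size $m=nqk$ consists of the centroids of the copies.

By (2), the new coordinates contribute the same amount, $g(1-k/m)$, to every $k$-partition of this coreset. In the old coordinates, the coreset consists of $n$ copies of $P^{(1)}$. The optimal $k$-partition of $P^{(1)}$ is unique, so each of its points has a unique nearest optimal center, and all copies of that point stay together.

The server's parts therefore have $nq$ points each, and their centers project onto $P^{(2)}$. In the new coordinates, every data point has squared distance at least $g(1-1/(nq))$ from every center. By Lemma V.1, the normalized cost is at least
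$$\frac{(1-1/q)^2(1+s_2^2)+g(1-1/q)}{(\sqrt2-1)^2+g}$$
for every $n$. This approaches $4/(4-2\sqrt2)=2+\sqrt2$ as $q\to\infty$, $s_2\to\sqrt2$, and $g\to1$. ∎

## VI. Conclusion

The good experimental performance of clustering centers cannot be turned into a dimension-free guarantee of polynomial size, even for the learned $k$-means solution. A predetermined size can lose a constant factor however large it is. A size chosen from the data may have to be exponential in $1/\epsilon^2$. An explanation of the experiments must therefore use properties of the data.

Two gaps remain. For fixed $k\ge3$, the base of the exponential lies between $k-1$ and $k$, and for $k=2$ the leading constant in the exponent lies between $1/4$ and $1$. Also, the examples of Section V use large $k$ and large branching, so they do not give the exact ratios for small $k$ or for binary merging.

## Appendix A: Proofs

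### A.1. Proof of Lemma II.1

Let there be $n$ points of weight $w$. By (2), a part with $t$ points costs at least $w(t-1)D/2$, with equality exactly when it lies inside a group. An $m$-partition thus costs at least $w(n-m)D/2$, with equality only for the partition into groups. ∎

### A.2. Proof of Lemma III.1

Scale the total weight to $1$. Let $p$ be a random data point, $\mu$ the centroid of its part, and $a$ its nearest center in an optimal $k$-means solution. Put
$$\bar a=\mathbb E[a\mid\text{part}],\qquad v=a-\bar a,\qquad V=\mathbb E\|v\|^2,\qquad X=\mathbb E\langle p-\mu,v\rangle.$$
Both $p-\mu$ and $v$ have mean zero on each part. By (1) and the optimality of $x_S$,
$$\mathrm{cost}(P,x_S)\le\mathbb E\|p-\mu\|^2+\mathbb E\|\mu-a\|^2=\mathrm{opt}(P,k)+2X.$$
We may assume $V>0$, since otherwise $X=0$.

For each real $\theta$, the point $\mu+\theta v$ takes at most $mk$ values. Hence $\mathrm{opt}(P,mk)\le\mathrm{opt}(P,m)-2\theta X+\theta^2V$. Minimizing over $\theta$ gives $X^2\le\delta V$.

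To bound $V$, we replace $\bar a$ by a sample mean, as in [13]. Given the part, draw $r$ copies of $a$, independently of each other and of $p$, and let $\hat a$ be their average. The point $a-\theta(a-\hat a)$ takes at most $k^{r+1}$ values. We have
$$\mathbb E\langle p-a,a-\hat a\rangle=X-V,\qquad\mathbb E\|a-\hat a\|^2=\kappa V.$$
Therefore $\mathrm{opt}(P,k^{r+1})\le\mathrm{opt}(P,k)+2\theta(X-V)+\theta^2\kappa V$. Minimizing gives $(V-X)^2\le\kappa Vt$.

Together, these bounds give $\sqrt V\le\sqrt\delta+\sqrt{\kappa t}$. Thus $2X\le2\sqrt{\delta V}\le2\delta+2\sqrt{\kappa\delta t}$. The last inequality of the lemma is the arithmetic–geometric mean inequality. ∎

### A.3. Proof of Lemma III.2

Write $w=w(C)$ and $E_l=\sum_Bw(C\cap B)^2$, where $B$ runs over the $l$-blocks. For $U\subseteq Z$, let $F(U)=\sum_{p\in U}w_pf_{i(p)}$, where $i(p)$ is the label of $p$. Identity (2) gives
$$w\,c(C)=\sum_{l<J}g_l(w^2-E_l)+\sigma^2\big(w^2-\|F(C)\|^2\big).$$
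Define
$$D_l=\begin{cases}\omega_lw-E_l=\sum_Bw(C\cap B)\,w(B\setminus C),&l\le h,\\[2pt] w^2-E_l,&l>h,\end{cases}\qquad D=\sum_{l<J}g_lD_l.$$
Each $D_l$ is nonnegative, and $D=0$ exactly when $C$ is $h$-tight. By the definitions of $\alpha_h$ and $\beta_h$,
$$w\big(c(C)-\alpha_hw+\beta_h\big)=D-\sigma^2\|F(C)\|^2.$$
Since $\sigma<1$, it suffices to prove $\|F(C)\|^2\le D$.

Put $G_l=\sum_B\|F(C\cap B)\|^2$, again over the $l$-blocks. Expand $F(C)$ over the $(h+1)$-blocks, and use $\|F(U)\|\le w(U)$ in the cross terms. This gives
$$\|F(C)\|^2\le G_{h+1}+w^2-E_{h+1}\le G_{h+1}+\sum_{h<l<J}g_lD_l.\tag{8}$$
The second inequality uses $g_{h+1}=1$ if $h+1<J$, and $E_J=w^2$ otherwise.

Now fix $l\le h$ and an $l$-block $B$. Let $b_i\le\omega_l/q$ be the weight of label $i$ in $C\cap B$, and let $b=\sum_ib_i$. Then
$$\|F(C\cap B)\|^2=\frac{q\sum_ib_i^2-b^2}{q-1}\le\frac{\omega_lb-b^2}{q-1}.$$
Summing over $B$ gives $G_l\le D_l/(q-1)$. Each $(h+1)$-block contains $q^{h+1-l}$ of the $l$-blocks, so the Cauchy–Schwarz inequality gives
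$$G_{h+1}\le q^{h+1-l}G_l\le\beta_hD_l/\omega_l.$$
Multiply by $g_l\omega_l/\beta_h$ and sum over $l\le h$. The multipliers sum to $1$, so $G_{h+1}\le\sum_{l\le h}g_lD_l$. Together with (8), this proves the claim. ∎

### A.4. Proof of Lemma III.3

Two anchors $y,y'$ alone cost $\|y-y'\|^2/(2\eta)$, and adding points cannot reduce the cost. The outlier $o$ satisfies $\eta\|o\|\to0$, which gives the limits of the centroids. It also satisfies $\eta\|o-y\|^2\to\lambda$, uniformly for bounded $y$.

Now apply (2). With one anchor, the total weight is $(1+o(1))/\eta$, and only pairs containing the anchor survive in the limit. With no anchor, the total weight tends to $w(C)$. The pairs inside $C$ then contribute $c(C)$, and those containing the outlier contribute $\lambda$. ∎

### A.5. Proof of Theorem III.2 for $k=2$

Let $W=\lfloor1/(4\epsilon)\rfloor\ge2$, $J=4W^2$, and $q=2$, and write $f_1=-f_2=v$. Choose $\sigma$ with $W/(W+1)<\sigma^2<1$, and put $A=(2W+2)\sigma$. Then
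$$J<\frac{WA^2}{W+1}<(A-\sigma)^2.\tag{9}$$
Let $P$ consist of $Z$ and the anchors $\pm Av$, each of weight $W$.

Consider $m=2+m'$ with $1\le m'\le2^J$, and take $h$ as in (3). A part containing both anchors costs at least $2WA^2$, which exceeds (3). By (2), a part containing one anchor and cloud weight $\pi>0$ costs at least
$$\frac W{W+1}\,\pi\big(J+(A-\sigma)^2\big)>\frac43J\pi>\alpha_h\pi.$$
By Lemma III.2 and (3), every optimal partition therefore isolates the anchors and divides $Z$ into $h$-tight sets. The cloud centroids are orthogonal to $v$.

The server separates the anchors, since doing so costs at most $J+A^2<2WA^2$. Suppose that the cloud centroids placed with $Av$ have weight $\pi$ and weighted sum $y$. The cost is the total second moment minus
$$\frac{(2W+1)\big(W^2A^2+\|y\|^2\big)}{W(W+1)+\pi(1-\pi)}.$$
By (6), $\|y\|^2\le\pi(1-\pi)J$. By (9), the displayed quantity is thus maximized only at $\pi\in\{0,1\}$. Up to sign, $x_S=\{-(2W+2)\sigma v,\ 2W\sigma v\}$, and its cost on $P$ is $J+\sigma^2(2W+1)^2$.

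Joining each label class to its own anchor costs $J+2W(2W+1)\sigma^2$. As $\sigma\to1$, the ratio of these costs tends to
$$1+\frac{2W+1}{8W^2+2W}>1+\frac1{4W}\ge1+\epsilon.$$
Hence $M(2,\epsilon)>2^J$. ∎

### A.6. Proof of Lemma V.1

*Part 1.* For a leaf $i$, obtain $a(i,\xi)$ from $p(i,\xi)$ by deleting the terms of the vertices on the path from $i$ to the root. Their coefficients are $\theta_1,\dots,\theta_L$, so the squared distance moved is $\sum_j\theta_j^2$. The remaining terms do not depend on $\xi_i$. There are thus at most $N\cdot N^{N-1}=k$ distinct points $a(i,\xi)$.

*Part 2.* Compare $p(i,\xi)$ with $p(\text{root},\xi')$. Let $u$ be the vertex of level $j$ on the path from $i$. In the coordinate $e_{u,\xi'|u}$, the first point has coefficient $\theta_j$ or $0$. The second has coefficient at least $\theta_j+(1-1/q)s_j$. Sum the squared differences over $j$.

*Part 3.* Compare $p(v,\xi)$ and $p(v',\xi')$, with $v$ and $v'$ at height $h$.

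Suppose first that $\xi=\xi'$ and $v\ne v'$. Each level $j\le h+1$ contributes $2s_j^2q^{j-1-h}$ to the squared distance. Higher levels contribute nothing if $v$ and $v'$ are siblings, and a positive amount otherwise. All sibling pairs therefore have the same squared distance, which tends to $2s_{h+1}^2$ as $q\to\infty$. The other pairs with $\xi=\xi'$ are farther apart.

Now suppose that $\xi_i\ne\xi'_i$ for some leaf $i$. For each nonroot vertex $u$ on the path from $i$, the two points use the different coordinates $e_{u,\xi|u}$ and $e_{u,\xi'|u}$. If $j(u)\le h$, then $\pi_v(u)$ and $\pi_{v'}(u)$ are at most $1/q$. The squared distance is therefore at least
$$2\sum_{j\le h}\big(\theta_j+(1-1/q)s_j\big)^2+2\sum_{j>h}\theta_j^2.$$
By assumption, this exceeds the squared distance between siblings for large $q$. ∎
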